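\documentclass[12pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\def\a{\mathfrak{a}}
\def\g{\mathfrak{g}}
\def\k{\mathfrak{k}}
\def\p{\mathfrak{p}}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\M{\mathcal{M}}
\def\Ends{\mathcal{E}}
\def\Q{\mathcal{Q}}
\def\rv{\rho^\vee}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
SHARP KERNEL ESTIMATES FOR THE OPEN QUANTUM TODA LATTICE\\ AND FOR THE O'CONNELL PROCESS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the open quantum Toda lattice of an arbitrary reduced crystallographic root system. We determine its heat kernel, for all times and all pairs of points, up to multiplicative constants depending only on the root system. The estimate is the exponential of minus the classical action, times $t^{-d/2}$ ($d$ is the rank), times one factor for each positive root. This factor is the square root of a cross-ratio built from the times at which the classical trajectory reaches and leaves the corresponding wall.

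We deduce two-sided estimates of the class-one Whittaker functions, uniform in the argument and in the real spectral parameter. We apply our results to the transition density of the O'Connell process and, for zero drift, to its entrance law.
\end{abstract}

\section{Introduction and notations}

The Dyson Brownian Motion is a Doob transform of the Brownian Motion killed on the walls of a Weyl chamber. When the walls are replaced by exponential potentials, one obtains the open quantum Toda lattice
\begin{equation}\label{toda}
\tfrac12\Delta-V,\qquad V(X)=\sum_{i=1}^d\frac{|\alpha_i|^2}{2}\,e^{-\alpha_i(X)},
\end{equation}
where $\alpha_1,\dots,\alpha_d$ are the simple roots. Other positive coefficients amount to a translation of $X$. The spherical functions are then replaced by the class-one Whittaker functions, and the Dyson Brownian Motion by the O'Connell process (\cite{BO,Ch,OC}). In type $A$, this process describes the partition functions of the O'Connell--Yor polymer.

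Graczyk and Sawyer \cite{GS1} used alternating sums over the Weyl group to describe the heat kernel, the potential kernels and the spherical functions of the Dyson model at singular arguments. They asked in \cite[Section 5.4]{GS1} whether the O'Connell process can be studied from the same viewpoint. The heat kernel $p_t$ of \eqref{toda} is not an alternating sum of Gaussians. Moreover, its arguments range over the whole space, on which $V$ is exponentially large in some directions and exponentially small in others.

The objective of this paper is to find the exact order of magnitude of $p_t(X,Y)$ everywhere. Let $S_t(X,Y)$ be the least action of a path going from $X$ to $Y$ in time $t$. The minimizing path determines, for each positive root $\alpha$, an interval of contact $[a_\alpha,b_\alpha]\subset(0,t)$, see Definition \ref{contact}. Our main result, Theorem \ref{heat}, states that for every reduced crystallographic root system, all $t>0$ and all $X$, $Y$,
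\begin{equation}\label{main}
p_t(X,Y)\asymp t^{-d/2}\,e^{-S_t(X,Y)}\,\prod_{\alpha>0}\sqrt{\frac{a_\alpha\,(t-b_\alpha)}{b_\alpha\,(t-a_\alpha)}}\,.
\end{equation}
An empty interval contributes the factor 1.

Theorem \ref{Whit} gives the corresponding estimate of the Whittaker functions $\Psi_\lambda(X)$, uniformly in $X$ and in the real parameter $\lambda$, singular or not. The product over the roots is made fully explicit within a bounded distance of the chamber (Corollaries \ref{chamber} and \ref{WhitChamber}), and on the whole space for $\Psi_0$ (Theorem \ref{ground}). Theorem \ref{entrance} estimates the entrance law of the O'Connell process without drift, hence the joint density of the polymer free energies. Our constants depend on the root system. We do not consider complex $\lambda$ or the periodic lattice.

Formula \eqref{main} is an analogue of the estimates of Anker and Ji \cite{AJ} and of Anker and Ostellari \cite{AO} on symmetric spaces. For the killed Brownian Motion, product estimates appear in \cite{GS2} for type $A$ and in \cite{St} for orthogonal and some dihedral systems. For unbounded potentials, the general bounds of \cite{BK,CW} have different constants in the upper and lower exponents, and their sharp forms concern confining potentials comparable to a radial function.

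For the Toda lattice itself, the earlier results known to us are of three kinds. There are integral formulas (\cite{BO,Ch,OC}). There are asymptotics in particular regimes: large time in type $A$ \cite{Ka}, the Hartman--Watson density in rank one \cite{BRY}, and Whittaker functions of $GL(3)$ \cite{BH}. Finally, there are upper bounds for Whittaker functions of $GL(n)$ with imaginary parameter (\cite{BHM,FT}), a regime different from ours. We know of no earlier global sharp two-sided estimate for an irreducible system of rank at least two.

Two mechanisms produce the factors in \eqref{main}. Near its endpoints, the Brownian path has nearly Gaussian fluctuations around the classical one, governed by the exponents of a root subsystem. Far from its endpoints, it behaves as if it were killed on the walls of that subsystem, and the cost is governed by the number of positive roots. A single formula covers both because the sum of the exponents equals the number of positive roots.

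We now fix the notations. Let $\a$ be a Euclidean space of dimension $d$, spanned by a reduced crystallographic root system $\Sigma$ with Weyl group $W$ and open positive chamber $\a^+$. We write
\[
\alpha(X)=\langle\alpha,X\rangle,\quad \alpha^\vee=\frac{2\alpha}{|\alpha|^2},\quad \rv=\frac12\sum_{\alpha>0}\alpha^\vee,\quad \pi(X)=\prod_{\alpha>0}\alpha(X),\quad\gamma=|\Sigma^+|.
\]
The set $\supp\alpha$ consists of the indices of the simple roots occurring in $\alpha$. The matrix $A=(\langle\alpha_i,\alpha_j\rangle)$ has nonpositive off-diagonal entries.

For $I\subset\{1,\dots,d\}$, let $\Sigma_I^+$ be the set of positive roots supported in $I$, and $\gamma_I=|\Sigma_I^+|$. Define $\zeta^I\in\R^d$ by $\sum_i\zeta_i^I\alpha_i=\sum_{\alpha\in\Sigma_I^+}\alpha^\vee$. Then
\begin{equation}\label{zeta}
\zeta^I_i>0\ \hbox{ and }\ (A\zeta^I)_i=2\quad\hbox{for }i\in I,\qquad \zeta_i^I=0\quad\hbox{for }i\notin I.
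\end{equation}
We write $\zeta$ when $I=\{1,\dots,d\}$. We also put $\phi(a)=e^{-a}-1+a\ge0$,
\[
\Pi_t(X,Y)=\prod_{\alpha>0}\frac{(1+|\alpha(X)|)(1+|\alpha(Y)|)}{t+(1+|\alpha(X)|)(1+|\alpha(Y)|)},
\]
and $\a_L^+=\{X\colon\alpha_i(X)\ge-L\hbox{ for all }i\}$ for $L\ge0$.

With $g_t(X)=(2\pi t)^{-d/2}e^{-|X|^2/2t}$, the Feynman--Kac formula reads
\begin{equation}\label{FK}
p_t(X,Y)=g_t(X-Y)\,\E\exp\Big(-\int_0^tV\big(X+\tfrac st(Y-X)+B(s)\big)\,ds\Big),
\end{equation}
where $B$ is the Brownian bridge from $0$ to $0$ in time $t$. The notation $f\asymp g$ means $c\,g\le f\le C\,g$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\Sigma$.

Section \ref{classical} studies the classical trajectory. We prove \eqref{main} in Section \ref{kernel} and treat the Whittaker functions in Section \ref{whittaker}. Section \ref{process} contains the stochastic applications. A lower bound for the alternating sum is proven in Appendix \ref{app}.

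\section{The classical trajectory and its contacts with the walls}\label{classical}

\subsection{Definitions}

Fix $t>0$ and $X,Y\in\a$. Let
\[
S_t(X,Y)=\min\Big\{\int_0^t\big(\tfrac12|\dot x|^2+V(x)\big)\,ds\colon x(0)=X,\ x(t)=Y\Big\}.
\]
The functional is coercive and strictly convex. Its unique minimizer $x(s)$ satisfies
\begin{equation}\label{EL}
\ddot x=-\sum_iq_i\,\alpha_i,\qquad q_i(s)=\tfrac12|\alpha_i|^2\,e^{-\alpha_i(x(s))}.
\end{equation}
On $(0,t)$ we use the functions
\[
\sigma(s)=\frac{s(t-s)}t,\qquad \tau(s)=\log\frac s{t-s},\qquad d\tau=\frac{ds}{\sigma}.
\]
The \emph{length} $|T|=\int_Td\tau$ of a set of times, and the distance between times, are measured in the variable $\tau$. We have $\sigma\le\min(s,t-s)\le2\sigma$. Since $|d\log\sigma/d\tau|=|\dot\sigma|\le1$, we also have
\begin{equation}\label{hyp}
|s-s'|\ge\big(1-e^{-|\tau(s)-\tau(s')|}\big)\,\sigma(s').
\end{equation}

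\begin{definition}\label{contact}
Put
\[
r_i(s)=\alpha_i(x(s))-2\log\big(|\alpha_i|^2\sigma(s)\big)-|\alpha_i|\sqrt{\sigma(s)}.
\]
The contact sets are $T_i=\{s\colon r_i(s)\le0\}$ and, for $\alpha>0$, $T_\alpha=\bigcap_{i\in\supp\alpha}T_i$. We denote by $a_i,b_i$ and $a_\alpha,b_\alpha$ their infima and suprema, and we put $I(s)=\{i\colon s\in T_i\}$.
\end{definition}

Counting the roots in contact at each time gives
\begin{equation}\label{count}
\sum_{\alpha>0}|T_\alpha|=\int_{(0,t)}\gamma_{I(s)}\,d\tau.
\end{equation}
Let $z_i=\sigma^2q_i$. By \eqref{EL} and the definition of $r_i$,
\begin{equation}\label{z}
\sigma^2\frac{d^2}{ds^2}\log z_i=(Az)_i-2+\frac{4\sigma}t,\qquad 2|\alpha_i|^2z_i=e^{-r_i-|\alpha_i|\sqrt\sigma}.
\end{equation}

\begin{lemma}\label{basic}~
\begin{itemize}
\item[(i)] $z_i\le\zeta_i$ on $(0,t)$.
\item[(ii)] $T_i$ is empty or is a compact interval. In the second case, $r_i<0$ in its interior and $r_i(s)\ge\frac12(\dist(s,T_i)-1)$ for $s\notin T_i$.
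\item[(iii)] $\int_{(0,t)\setminus T_i}z_i\,d\tau\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We argue as in Ahlfors' proof of the Schwarz lemma. Since $z\to0$ at both endpoints, $z_i(s)/\zeta_i$ attains its maximum $m$ at some pair $(i,s)$. There $(Az)_i\ge m(A\zeta)_i=2m$, while \eqref{z} gives $(Az)_i\le2$.

(ii) Where $r_i\ge0$, we have $(Az)_i\le|\alpha_i|^2z_i\le1/2$. As $4\sigma\le t$ and $\sqrt\sigma$ is concave, \eqref{z} gives $\sigma^2\ddot r_i\ge1/2$ there. Hence $r_i$ has no nonnegative local maximum. It tends to $+\infty$ at both endpoints, and the first assertions follow. We have $r_i(b_i)\ge0$ and $\dot r_i(b_i)\ge0$. Thus, for $s>b_i$, Taylor's formula and \eqref{hyp} give
\[
r_i(s)\ge\frac12\int_{b_i}^s\frac{s-s'}{\sigma(s')^2}\,ds'\ge\frac12\big(\tau(s)-\tau(b_i)-1\big).
\]
The case $s<a_i$ is symmetric.

(iii) If $T_i$ is empty, the same bound holds with $T_i$ replaced by the point where $r_i$ is minimal. In both cases we conclude with $z_i\le Ce^{-r_i}$.
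\end{proof}

In particular, $I(s)$ changes at most $2d$ times. We split $(0,t)$ into the \emph{ends} $\Ends$ and the \emph{middle} $\M$:
\[
\M=\emptyset\ \hbox{ if }t\le4,\qquad\M=[1,t-1]\ \hbox{ if }t>4,\qquad\Ends=(0,t)\setminus\M.
\]
Then $\sigma\le1$ on $\Ends$ and $\sigma\ge3/4$ on $\M$.

\subsection{The ends of the trajectory}

\begin{prop}\label{equil}
We have $\int_\Ends|z(s)-\zeta^{I(s)}|\,d\tau\le C$.
\end{prop}

\begin{proof}
It suffices to consider an interval $(a,b)\subset\Ends$ on which $I(s)=I$ is constant. The coordinates $j\notin I$ are covered by Lemma \ref{basic}~(iii), so we may assume $I\ne\emptyset$.

For $i\in I$, the function $e_i=\log(z_i/\zeta_i^I)$ is $O(1)$ on $[a,b]$, by \eqref{z}, Lemma \ref{basic}~(i) and $\sigma\le1$. By \eqref{zeta} and \eqref{z},
\[
\sigma^2\ddot e_i=\sum_{j\in I}A_{ij}(z_j-\zeta^I_j)+\eta_i,\qquad \eta_i=\sum_{j\notin I}A_{ij}z_j+\frac{4\sigma}t,\qquad\int_{(a,b)}|\eta_i|\,d\tau\le C.
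\]
Let $F=\sum_{i\in I}\zeta_i^I|e_i|$. By Kato's inequality, the second derivative of $|e_i|$ is a measure bounded below by ${\rm sgn}(e_i)\,\ddot e_i$. The sign of $e_i$ is that of $z_i-\zeta_i^I$, and $A_{ij}\le0$ for $j\ne i$. Therefore
\[
\sigma^2\ddot F\ge\sum_{i,j\in I}\zeta_i^IA_{ij}|z_j-\zeta_j^I|-C|\eta|=2\sum_{j\in I}|z_j-\zeta_j^I|-C|\eta|.
\]
For $\chi(s)=\min(s-a,b-s)$ we have $\int_a^b\chi\ddot F=F(a)+F(b)-2F(\frac{a+b}2)\le C$. Since $\chi\le2\sigma$, we obtain
\[
\int_{(a,b)}\frac\chi\sigma\,\sum_{j\in I}|z_j-\zeta_j^I|\,d\tau\le C.
\]
By \eqref{hyp}, $\chi/\sigma\ge1-e^{-1}$ outside a set of length at most 2. On that set we use that $z$ is bounded.
\end{proof}

Let $M(z)$ be the symmetric operator $H\mapsto\sum_iz_i\,\alpha_i(H)\,\alpha_i$ on $\a$. The next fact is a classical consequence of Kostant's work \cite{Ko} on the principal three-dimensional subalgebra.

\begin{lemma}\label{kostant}
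The operator $P_I=(M(\zeta^I)+\frac14)^{1/2}-\frac12$ is nonnegative and has trace $\gamma_I$.
\end{lemma}

\begin{proof}
Let $\g_I$ be the split semisimple Lie algebra with simple roots $(\alpha_i)_{i\in I}$. Identify its Cartan subalgebra with their span $\a_I$, and choose root vectors with $[e_i,f_i]=\alpha_i$. By \eqref{zeta}, the elements $e=\sum e_i$, $f=\sum\zeta^I_if_i$ and $h=\sum\zeta_i^I\alpha_i$ form an $\mathfrak{sl}_2$-triple.

The weights of $h$ on $\g_I$ are even, and the zero weight space is $\a_I$. Thus $\g_I$ is a sum of $|I|$ irreducible modules, of dimensions $2m_j+1$, and $\sum m_j=\gamma_I$. For $H\in\a_I$ we have $[e,[f,H]]=M(\zeta^I)H$, so $M(\zeta^I)$ has the eigenvalues $m_j(m_j+1)$ on $\a_I$. It vanishes on $\a_I^\perp$.
\end{proof}

Put $t_0=t$ if $t\le4$ and $t_0=1$ if $t>4$.

\begin{prop}\label{gauss}
If $B^0$ is the Brownian bridge from $0$ to $0$ in time $t_0$, then
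\[
\E\exp\Big(-\frac12\int_0^{t_0}\sum_iq_i\,\alpha_i(B^0)^2\,ds\Big)\asymp\exp\Big(-\frac12\int_{(0,t_0)}\gamma_{I(s)}\,d\tau\Big).
\]
\end{prop}

\begin{proof}
By the Gelfand--Yaglom formula \cite{GY}, the left side equals $\det(J(t_0)/t_0)^{-1/2}$, where $\ddot J=M(q)J$, $J(0)=0$ and $\dot J(0)={\rm Id}$. The matrix $\dot J(s)J(s)^{-1}$ is symmetric. Its quadratic form at $H$ is the minimum of $\int_0^s(|\dot h|^2+\langle M(q)h,h\rangle)$ over the paths from $0$ to $H$. Hence $P=\sigma\,(\dot JJ^{-1}-1/s)$ is nonnegative. It tends to 0 as $s\to0$, and a direct computation gives
\[
\log\det\frac{J(t_0)}{t_0}=\int_{(0,t_0)}\tr P\,d\tau,\qquad\frac{dP}{d\tau}=M(z)-P-P^2.
\]
For any fixed $I$, the matrix $D=P-P_I$ satisfies $dD/d\tau=M(z-\zeta^I)-D-PD-DP_I$. As $P,P_I\ge0$, its Hilbert--Schmidt norm satisfies
\[
\frac{d}{d\tau}\|D\|\le-\|D\|+C\,|z-\zeta^I|.
\]
Taking $I=\emptyset$ shows that $\|P\|\le C$. Next we integrate this inequality over each interval where $I(s)=I$. Proposition \ref{equil} yields $\int_{(0,t_0)}\|P-P_{I(s)}\|\,d\tau\le C$, and Lemma \ref{kostant} ends the proof.
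\end{proof}

\subsection{The middle of the trajectory}

Assume $t>4$. Put $X_1=x(1)$ and $Y_1=x(t-1)$, and let $\ell$ be the affine path with $\ell(1)=X_1$, $\ell(t-1)=Y_1$. By Lemma \ref{basic}~(i), $X_1,Y_1\in\a_C^+$, wherever $X$ and $Y$ are.

\begin{prop}\label{middle}
We have $|\dot x-\dot\ell|\le C$ on $\M$, and
\[
\exp\Big(-\frac12\int_\M\gamma_{I(s)}\,d\tau\Big)\asymp\Pi_t(X_1,Y_1),\qquad\int_{T_i\cap\M}\frac{\alpha_i(x)_+}{\sqrt\sigma}\,d\tau\le C.
\]
\end{prop}

\begin{proof}
We have $|\ddot x|\le C\sigma^{-2}$, which gives the first assertion. The Green function of $-d^2/ds^2$ on $\M$ is at most $\min(\sigma(s),\sigma(s'))$, so we also have $|x-\ell|\le C\log(2+\sigma)$ on $\M$.

Put $m_\alpha=(1+|\alpha(X_1)|)(1+|\alpha(Y_1)|)$. For a suitable number $\tau_0$ depending on $\alpha$,
\[
\xi_\alpha(s):=\frac{(1+|\alpha(X_1)|)(t-s)+(1+|\alpha(Y_1)|)\,s}{t\sqrt\sigma}=2\sqrt{\frac{m_\alpha}t}\,\cosh\frac{\tau-\tau_0}2.
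\]
For each fixed $\kappa>0$, it follows that
\begin{equation}\label{cosh}
|\{\xi_\alpha\le\kappa\}|=2\log\Big(1+\frac t{m_\alpha}\Big)+O_\kappa(1),\qquad\int_{\{\xi_\alpha\le\kappa\}}\xi_\alpha\,d\tau\le4\kappa.
\end{equation}
Since $X_1,Y_1\in\a_C^+$, we have $\xi_\alpha\asymp\max_{i\in\supp\alpha}\xi_{\alpha_i}$. On $[2,t-2]$, the weights $\frac{s-1}{t-2}$ and $\frac{t-1-s}{t-2}$ are within a factor 2 of $\frac st$ and $\frac{t-s}t$. With $\varepsilon=\sigma^{-1/2}\log(2+\sigma)$, we get on this interval
\begin{equation}\label{xi}
\tfrac12\xi_{\alpha_i}-C\varepsilon\le\frac{\alpha_i(x)}{\sqrt\sigma}\le2\xi_{\alpha_i}+C\varepsilon,\qquad\frac{r_i}{\sqrt\sigma}=\frac{\alpha_i(x)}{\sqrt\sigma}-|\alpha_i|+O(\varepsilon).
\end{equation}
Hence there are constants $\sigma_0\ge2$ and $\kappa_1,\kappa_2>0$ such that, within $\{\sigma\ge\sigma_0\}$,
\[
\{\xi_\alpha\le\kappa_1\}\subset T_\alpha\subset\{\xi_\alpha\le\kappa_2\}.
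\]
We have $\xi_\alpha\ge\sigma^{-1/2}$, and any set $\{c\le\sigma\le\sigma_0\}$ has length at most $4\sigma_0/c$. Thus \eqref{cosh} gives $|T_\alpha\cap\M|=2\log(1+t/m_\alpha)+O(1)$. This is the second assertion.

On $\{\sigma\ge\sigma_0\}$, the third one follows from \eqref{cosh}, \eqref{xi} and $\int_\M\varepsilon\,d\tau\le C$. The rest of $T_i\cap\M$ has bounded length, and the integrand is bounded on it because $r_i\le0$.
\end{proof}

\section{Estimates of the heat kernel}\label{kernel}

\begin{theorem}\label{heat}
Let $\Sigma$ be a reduced crystallographic root system of rank $d$. For all $t>0$ and all $X,Y\in\a$,
\[
p_t(X,Y)\asymp t^{-d/2}\,e^{-S_t(X,Y)}\prod_{\alpha>0}e^{-|T_\alpha|/2},
\]
with constants depending only on $\Sigma$. Equivalently, \eqref{main} holds.
\end{theorem}

We center the bridge in \eqref{FK} at the classical trajectory. The Cameron--Martin formula, an integration by parts and \eqref{EL} give
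\begin{equation}\label{Z}
p_t(X,Y)=(2\pi t)^{-d/2}\,e^{-S_t(X,Y)}\,Z,\qquad Z=\E\,F_{(0,t)},
\end{equation}
where $F_T=\exp(-\int_T\sum_iq_i\,\phi(\alpha_i(B))\,ds)$. By \eqref{count}, we must prove that
\begin{equation}\label{goal}
Z\asymp\exp\Big(-\frac12\int_{(0,t)}\gamma_{I(s)}\,d\tau\Big).
\end{equation}

\subsection{The upper bound}

We use the time change familiar from problems with square root boundaries \cite{Br}. The process $O_\tau=B(s)/\sqrt{\sigma(s)}$ is the stationary Ornstein--Uhlenbeck process with generator $\frac12(\Delta-u\cdot\nabla)$, and
\[
Z=\E\exp\Big(-\int_\R U_\tau(O_\tau)\,d\tau\Big),\qquad U_\tau(u)=\sum_i\frac{z_i}\sigma\,\phi\big(\sqrt\sigma\,\alpha_i(u)\big)\ge0.
\]
After conjugation by $e^{-|u|^2/4}$, the Dirichlet form of this process becomes
\[
\Q(f)=\int_\a\Big(\frac12|\nabla f|^2+\Big(\frac{|u|^2}8-\frac d4\Big)f^2\Big)du\ge0.
\]
Let $\Lambda(\tau)$ be the infimum of $\Q(f)+\int U_\tau f^2$ over $f\in C_c^\infty(\a)$ with $\|f\|_2=1$. Then
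\begin{equation}\label{energy}
Z\le\exp\Big(-\int_\R\Lambda(\tau)\,d\tau\Big).
\end{equation}
Indeed, restrict $\tau$ to a compact interval and kill $O$ outside a ball. By the energy inequality for the corresponding parabolic equation, its evolution operator has norm at most $\exp(-\int\Lambda)$ on $L^2$ of the Gaussian measure. We apply this to the function 1, and let the ball and then the interval grow.

\begin{lemma}\label{eigen}
Let $I=I(s)$ and $\tau=\tau(s)$.
\begin{itemize}
\item[(i)] If $s\in\Ends$, then $\Lambda(\tau)\ge\frac12\gamma_I-C|z-\zeta^I|-C\sigma^{1/5}$.
\item[(ii)] If $s\in\M$, then $\Lambda(\tau)\ge\frac12\gamma_I-C\sigma^{-1/2}\big(\log(2+\sigma)+\sum_{i\in I}\alpha_i(x(s))_+\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the IMS localization formula \cite{CFKS}: if $\chi_1^2+\chi_2^2=1$, then
\[
\Q(f)=\Q(\chi_1f)+\Q(\chi_2f)-\int\omega f^2,\qquad\omega=\tfrac12\big(|\nabla\chi_1|^2+|\nabla\chi_2|^2\big).
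\]

(i) Let $R=R_0\,\sigma^{-1/10}$, where $R_0^2/8-d/4=\gamma/2$. Take $\chi_1$ supported in $\{|u|\le2R\}$ and $\chi_2$ supported in $\{|u|\ge R\}$, with $\omega\le CR^{-2}$. Then $\Q(\chi_2f)\ge\frac\gamma2\|\chi_2f\|_2^2$.

Since $\phi(a)\ge a^2/2-|a|^3/6$, we have $U_\tau(u)\ge\frac12\langle M(z)u,u\rangle-C\sqrt\sigma R^3$ on the support of $\chi_1$. The form $\Q$ with the added potential $\frac12\langle M(z)u,u\rangle$ is a harmonic oscillator, with lowest eigenvalue $\frac12\tr((M(z)+\frac14)^{1/2}-\frac12)$. This is a Lipschitz function of $z\in[0,\infty)^d$, equal to $\gamma_I/2$ at $\zeta^I$ by Lemma \ref{kostant}. Finally, $\sqrt\sigma R^3+R^{-2}\le C\sigma^{1/5}$.

(ii) Put $\delta=L\,\sigma^{-1/2}\big(\log(2+\sigma)+\sum_{i\in I}\alpha_i(x(s))_+\big)$, where $L$ is a large constant. Since $\Lambda\ge0$, we may assume that $I\neq\emptyset$ and that $\delta$ is smaller than any given constant.

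Let $\mathcal C=\{u\colon\alpha_i(u)>0\hbox{ for }i\in I\}$. If $u\notin\mathcal C-\delta\rv$, then $\alpha_i(u)\le-\delta$ for some $i\in I$. As $\phi(-a)\ge e^a/2$ for $a\ge2$, we get, for $L$ large enough,
\[
U_\tau(u)\ge c\,\sigma\,e^{\sqrt\sigma\delta-\alpha_i(x(s))}\ge c\,\sigma(2+\sigma)^L\ge\sigma^2\ge\delta^{-4}.
\]
Take $\chi_1$ equal to 1 on $\mathcal C-\delta\rv$ and supported in $\mathcal C-2\delta\rv$, with $\omega\le C\delta^{-2}$. For small $\delta$, we then have $U_\tau-\omega\ge\frac\gamma2\chi_2^2$ everywhere.

It remains to bound $\Q(\chi_1f)$. The polynomial $\prod_{\alpha\in\Sigma_I^+}\alpha(u)$ is harmonic, homogeneous of degree $\gamma_I$ and positive on $\mathcal C$. It is therefore a positive eigenfunction of $-\frac12(\Delta-u\cdot\nabla)$ on $\mathcal C$, with eigenvalue $\gamma_I/2$. It follows that $\Q(f_0)\ge\frac12\gamma_I\|f_0\|_2^2$ for $f_0\in C_c^\infty(\mathcal C)$. We translate by $2\delta\rv$ and use $|u|^2\ge(1-\delta)|u+2\delta\rv|^2-C\delta$. This gives $\Q(\chi_1f)\ge(\frac12\gamma_I-C\delta)\|\chi_1f\|_2^2$.
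\end{proof}

We have $\int_\Ends\sigma^{1/5}d\tau\le C$ and $\int_\M\sigma^{-1/2}\log(2+\sigma)\,d\tau\le C$. The other error terms in Lemma \ref{eigen} have bounded integrals by Propositions \ref{equil} and \ref{middle}. Thus \eqref{energy} gives the upper bound in \eqref{goal}.

\subsection{The lower bound}

We first compare $p_t$ with the kernel of the Brownian Motion killed on $\partial\a^+$. Let $\g=\k\oplus\p$ be a Cartan decomposition of the complex semisimple Lie algebra with root system $\Sigma$, with $\a\subset\p$. Let $K$ be a compact connected group with Lie algebra $\k$, and extend the scalar product of $\a$ to a $K$-invariant one on $\p$. The alternating sum formula (\cite[Section 5.1]{GS1}, \cite{Gr}) and Harish-Chandra's integral formula (\cite[Chap.\ II, Theorem 5.35]{He}) give, for $X,Y\in\a^+$,
\begin{align}
p_t^{\rm killed}(X,Y)&=\sum_{w\in W}\epsilon(w)\,g_t(X-w\cdot Y)\nonumber\\
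&=c\,\frac{\pi(X)\,\pi(Y)}{t^{d/2+\gamma}}\int_Ke^{-|X-\Ad(k)Y|^2/2t}\,dk.\label{HC}
\end{align}

\begin{prop}\label{soft}
For $X\in\a_L^+$, put $\tilde X=X+(L+1)\rv$. For all $t>0$ and $X,Y\in\a_L^+$,
\[
p_t(X,Y)\ge c_L\,p_t^{\rm killed}(\tilde X,\tilde Y)\ge c_L'\,g_t(X-Y)\,\Pi_t(X,Y).
\]
\end{prop}

\begin{proof}
The second inequality follows from \eqref{HC} and Lemma \ref{orbital}, applied to $\tilde X$ and $\tilde Y/t$.

Let $D(s)$ be the Brownian bridge from $\tilde X$ to $\tilde Y$ conditioned to stay in $\a^+$. We restrict the expectation in \eqref{FK} to the corresponding event and apply Jensen's inequality:
\[
p_t(X,Y)\ge p_t^{\rm killed}(\tilde X,\tilde Y)\,\exp\Big(-e^{L+1}\int_0^t\E\,V(D(s))\,ds\Big).
\]
By \eqref{HC}, the density of $D(s)$ at $H\in\a^+$ is proportional to
\[
\pi(H)^2\int_K\!\int_K\exp\Big(-\frac{|H-\Ad(k)\tilde X|^2}{2s}-\frac{|H-\Ad(k')\tilde Y|^2}{2(t-s)}\Big)\,dk\,dk'.
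\]
The factor $\pi^2$ is the Jacobian of polar coordinates on $\p$. Hence $D(s)$ has the law of the radial part of a mixture of Gaussian vectors in $\p$, all with covariance $\sigma(s)\,{\rm Id}$.

The singular elements of $\p$ form a real algebraic cone of codimension 3. By Wongkew's theorem \cite{Wo}, its $\varepsilon$-neighbourhood meets every unit ball in a set of volume at most $C\varepsilon^3$. This neighbourhood therefore has measure at most $C\varepsilon^3$ for a standard Gaussian law with arbitrary mean. An element whose radial part $H$ satisfies $\alpha_i(H)\le a$ lies within $a/|\alpha_i|$ of the singular cone. By scaling, the probability that $\alpha_i(D(s))\le a$ is at most $Ca^3\sigma^{-3/2}$.

Consequently $\E\,V(D(s))\le C\min(1,\sigma^{-3/2})$, and the integral over $(0,t)$ is bounded.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{heat}]
Let $u=0$ if $t\le4$, and $|u|\le1$ if $t>4$. Given $B(t_0)=u$, we have $B(s)=B^0(s)+su$ on $[0,t_0]$.

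Let $\mu$ be the law of $B^0$ weighted by the exponential in Proposition \ref{gauss} and normalized. Under $\mu$, the variable $G=\alpha_i(B^0(s))$ is centered Gaussian. Its variance $\nu$ is at most $|\alpha_i|^2\sigma$, since the weight decreases the covariance. With $a=s\,\alpha_i(u)=O(\sigma)$, we have
\[
\E_\mu\big[\phi(G+a)-\tfrac12G^2\big]=\phi(a-\nu/2)\le C\sigma^2.
\]
Since $q_i\le\zeta_i\sigma^{-2}$ and $t_0\le4$, Jensen's inequality under $\mu$ and Proposition \ref{gauss} give
\begin{equation}\label{end}
\E\big[F_{(0,t_0)}\,\big|\,B(t_0)=u\big]\ge c\,\exp\Big(-\frac12\int_{(0,t_0)}\gamma_{I(s)}\,d\tau\Big).
\end{equation}
This settles the case $t\le4$.

Let $t>4$, and denote by $\E^{u,v}$ the expectation given $B(1)=u$ and $B(t-1)=v$, where $|u|,|v|\le1$. The Cameron--Martin shift by $h=x-\ell$ on $\M$ gives
\begin{align*}
\frac{p_{t-2}(X_1+u,Y_1+v)}{g_{t-2}(X_1+u-Y_1-v)}
&=e^{\langle\dot h(1),u\rangle-\langle\dot h(t-1),v\rangle-\int_\M(\frac12|\dot h|^2+V(x))\,ds}\ \E^{u,v}F_\M\\
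&\le C\,\E^{u,v}F_\M,
\end{align*}
because $|\dot h|\le C$. By Propositions \ref{soft} and \ref{middle},
\begin{equation}\label{mid}
\E^{u,v}F_\M\ge c\,\Pi_t(X_1,Y_1)\ge c\,\exp\Big(-\frac12\int_\M\gamma_{I(s)}\,d\tau\Big).
\end{equation}
The density of $(B(1),B(t-1))$ at $(u,v)$ is $g_1(u)g_{t-2}(u-v)g_1(v)/g_t(0)\ge c$. Given these two values, the three pieces of $B$ are independent. We multiply \eqref{end}, its time reversal and \eqref{mid}, and integrate over $|u|,|v|\le1$. This is the lower bound in \eqref{goal}.
\end{proof}

\subsection{Heat and Newton kernels near the chamber}

\begin{cor}\label{chamber}
For $t>0$ and $X,Y\in\a_L^+$, with constants depending on $\Sigma$ and $L$,
\[
p_t(X,Y)\asymp g_t(X-Y)\,\Pi_t(X,Y)\asymp\sum_{w\in W}\epsilon(w)\,g_t(\tilde X-w\cdot\tilde Y).
\]
If moreover $d\ge3$ and $X\ne Y$, then $\int_0^\infty p_t(X,Y)\,dt\asymp|X-Y|^{2-d}\,\Pi_{|X-Y|^2}(X,Y)$.
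\end{cor}

\begin{proof}
By Proposition \ref{soft}, the first statement reduces to $p_t(X,Y)\le C_L\,g_t(X-Y)\Pi_t(X,Y)$. This is clear from \eqref{FK} for $t\le4$. For $t>4$ we have $S_t\ge|X-Y|^2/2t$ and $Z\le C\,\Pi_t(X_1,Y_1)$, so it suffices to compare the two products.

At an interior maximum of $q_i(s)/\zeta_i$ over $(i,s)$, the second derivative of $\log q_i$ would be $(Aq)_i>0$, which is impossible. Hence $q_i\le C_L\min(1,\sigma^{-2})$ and $\dot x=(Y-X)/t+O_L(1)$. If $|\alpha(X)|,|\alpha(Y)|\le t$, then $\alpha(X_1-X)$ and $\alpha(Y_1-Y)$ are $O_L(1)$. For the other roots, the factor in $\Pi_t(X,Y)$ is at least $1/2$. Thus $\Pi_t(X_1,Y_1)\le C_L\Pi_t(X,Y)$.

The last statement follows by integration, since $\Pi_t/\Pi_{t'}$ lies between $1$ and $(t'/t)^\gamma$.
\end{proof}

\section{Estimates of the Whittaker functions}\label{whittaker}

Put $\lambda_\alpha=\langle\lambda,\alpha^\vee\rangle$ and let $\beta$ be a standard Brownian Motion in $\a$. For $\lambda\in\a^+$, the class-one Whittaker function is
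\begin{equation}\label{Psi}
\Psi_\lambda(X)=e^{\langle\lambda,X\rangle}\,\prod_{\alpha>0}\Gamma(\lambda_\alpha)\ \E\exp\Big(-\int_0^\infty V(X+s\lambda+\beta(s))\,ds\Big).
\end{equation}
It is an eigenfunction of \eqref{toda} with eigenvalue $|\lambda|^2/2$, and it extends to an entire $W$-invariant function of $\lambda$ (\cite{Ja}; see \cite{BO,Ch} for this form). For real $\lambda$, it is thus enough to consider $\lambda\in\overline{\a^+}$.

On the Hilbert space of paths $h$ with $h(0)=0$ and $\dot h\in L^2(0,\infty)$, let
\[
\mathcal F_\lambda(h)=\int_0^\infty\big(\tfrac12|\dot h|^2+V(X+s\lambda+h)\big)\,ds,\qquad\mathcal S_\lambda(X)=\min\mathcal F_\lambda.
\]
The path $2\rv\log(1+s)$ shows that the minimum is finite. If $h$ is the minimizer, we call $x(s)=X+s\lambda+h(s)$ the \emph{$\lambda$-trajectory} from $X$. It satisfies \eqref{EL}. We define $z_i$, $r_i$, $T_\alpha$, $a_\alpha$ and $b_\alpha$ for it as before, with $t=\infty$, $\sigma(s)=s$ and $\tau=\log s$. We put $a_\alpha=\infty$ if $T_\alpha$ is empty.

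\begin{lemma}\label{limits}
Fix $X\in\a$.
\begin{itemize}
\item[(i)] If $\lambda\in\a^+$ and $t\to\infty$, then $S_t(X,X+t\lambda)-t|\lambda|^2/2\to\mathcal S_\lambda(X)$.
\item[(ii)] If $\lambda\in\overline{\a^+}$ and $\lambda^n=\lambda+\rv/n$, then $\mathcal S_{\lambda^n}(X)\to\mathcal S_\lambda(X)$.
\end{itemize}
In both cases the minimizing trajectories converge locally uniformly to the $\lambda$-trajectory. They differ from $X+s\lambda$, respectively $X+s\lambda^n$, by at most $C_{X,\lambda}\sqrt s$.
\end{lemma}

\begin{proof}
(i) Write the minimizing trajectory as $X+s\lambda+h_t(s)$ and extend $h_t$ by zero. Then $S_t-t|\lambda|^2/2=\mathcal F_\lambda(h_t)+o(1)$. Moreover, $h_t$ minimizes $\mathcal F_\lambda$ among the paths vanishing on $[t,\infty)$. We compare it with the path $h(s)-sh(t)/t$, $s\le t$, which is $O_{X,\lambda}(\sqrt s)$ and has no more kinetic energy than $h$. Dominated convergence gives $\mathcal F_\lambda(h_t)\to\min\mathcal F_\lambda$. By uniform convexity, $h_t\to h$ in norm.

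(ii) The functionals $\mathcal F_{\lambda^n}$ are weakly lower semicontinuous and increase to $\mathcal F_\lambda$. Their minimizers are bounded in norm. Any weak limit point $h_*$ of these satisfies $\mathcal F_{\lambda^m}(h_*)\le\lim_n\mathcal S_{\lambda^n}(X)\le\mathcal S_\lambda(X)$ for all $m$. Hence $h_*=h$ and the minima converge. Weak convergence implies locally uniform convergence.
\end{proof}

By these two limits, Lemma \ref{basic}~(i) holds for every $\lambda$-trajectory. Since $\dot x-\lambda\in L^2$, we get
\begin{equation}\label{speed}
\dot x(s)=\lambda+\sum_j\alpha_j\int_s^\infty q_j\,ds'=\lambda+O(1/s).
\end{equation}
As $s\to\infty$, it follows that $r_i\to+\infty$ if $\alpha_i(\lambda)>0$, and $r_i\to-\infty$ if $\alpha_i(\lambda)=0$. Parts (ii) and (iii) of Lemma \ref{basic} then hold with the same proof, except that $T_i=[a_i,\infty)$ when $\alpha_i(\lambda)=0$.

\begin{theorem}\label{Whit}
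For all $\lambda\in\overline{\a^+}$ and all $X\in\a$, with constants depending only on $\Sigma$,
\[
\Psi_\lambda(X)\asymp e^{\langle\lambda,X\rangle-\mathcal S_\lambda(X)}\,\prod_{\alpha>0}\frac{\Gamma(1+\lambda_\alpha)}{\sqrt{\lambda_\alpha^2+(1+\lambda_\alpha)/a_\alpha}}.
\]
\end{theorem}

\begin{proof}
We first locate the last contact times. Suppose that $T_i\ne\emptyset$ and $\alpha_i(\lambda)>0$, and let $b=b_i$. For $s>b$ we have $(Aq)_i\le1/(2s^2)$. By \eqref{speed},
\[
0\le\dot r_i(b)\le\alpha_i(\lambda)-\frac3{2b}-\frac{|\alpha_i|}{2\sqrt b}.
\]
On the other hand, \eqref{speed}, $r_i(b)=0$ and $z_i(b/2)\le\zeta_i$ give
\[
\tfrac12\,b\,\alpha_i(\lambda)-C\le\alpha_i(x(b))-\alpha_i(x(b/2))\le C+|\alpha_i|\sqrt b.
\]
Thus $\alpha_i(\lambda)\asymp b^{-1}+b^{-1/2}$. If $T_\alpha\ne\emptyset$, then $a_\alpha\le b_\alpha=\min_{i\in\supp\alpha}b_i$, so that $1/b_\alpha\asymp\lambda_\alpha^2/(1+\lambda_\alpha)$. Whether $T_\alpha$ is empty or not, we obtain for $\lambda_\alpha>0$
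\begin{equation}\label{factor}
\Gamma(\lambda_\alpha)\,e^{-|T_\alpha|/2}\asymp\frac{\Gamma(1+\lambda_\alpha)}{\sqrt{\lambda_\alpha^2+(1+\lambda_\alpha)/a_\alpha}}.
\end{equation}

Let $\lambda\in\a^+$, and write $B(s)=\beta(s)-s\beta(t)/t$ in \eqref{FK}. Since $\beta(t)/t\to0$ almost surely, dominated convergence shows that $p_t(X,X+t\lambda)/g_t(t\lambda)$ tends to the expectation in \eqref{Psi}. By Lemma \ref{limits}, the contact sets stay in a compact subset of $(0,\infty)$, and the functions $r_i$ converge locally uniformly. The limiting $r_i$ has at most two zeros, so the lengths $|T_\alpha|$ converge. Theorem \ref{heat} and \eqref{factor} give the result.

For singular $\lambda$, we apply this to $\lambda^n$ and use Lemma \ref{limits}~(ii) and the continuity of $\Psi_\lambda$ in $\lambda$. If $\lambda_\alpha>0$, the left side of \eqref{factor} converges, as above. If $\lambda_\alpha=0$, then $T_\alpha$ is a half-line, the first contact times converge to $a_\alpha$, and the right side of \eqref{factor} converges.
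\end{proof}

Taking $Y=X+t\lambda$ and $t\to\infty$ in Corollary \ref{chamber}, and then using continuity in $\lambda$, we obtain the following.

\begin{cor}\label{WhitChamber}
For $\lambda\in\overline{\a^+}$ and $X\in\a_L^+$, with constants depending on $\Sigma$ and $L$,
\[
\Psi_\lambda(X)\asymp e^{\langle\lambda,X\rangle}\prod_{\alpha>0}\frac{\Gamma(1+\lambda_\alpha)\,(1+|\alpha(X)|)}{1+\lambda_\alpha\,(1+|\alpha(X)|)}.
\]
\end{cor}

For $\lambda=0$, the product can be computed on the whole of $\a$ without solving \eqref{EL}. Let $H^+$ be the point of $\overline{\a^+}$ nearest to $H$, and put
\[
\tau_\alpha(X)=\min\big\{\tau\in\R\colon\alpha\big((X-2\tau\rv)^+\big)=0\big\}.
\]

\begin{theorem}\label{ground}
For all $X\in\a$,
\[
\Psi_0(X)\asymp e^{-\mathcal S_0(X)}\prod_{\alpha>0}\log\big(1+e^{\tau_\alpha(X)/2}\big).
\]
\end{theorem}

\begin{proof}
The point $H^+\in\overline{\a^+}$ is characterized by $H^+=H+\sum u_j\alpha_j$ with $u_j\ge0$ and $u_j\,\alpha_j(H^+)=0$. The function $f_i(\tau)=\alpha_i((X-2\tau\rv)^+)$ is continuous and piecewise affine. On an interval where $I=\{j\colon f_j=0\}$ is constant and $i\notin I$, its slope is $(A\zeta^I)_i-2\in[-C,-2]$. Hence $f_i(\tau)\asymp(\tau_i-\tau)_+$ with $\tau_i=\tau_{\alpha_i}(X)$, and $\tau_\alpha(X)=\max_{i\in\supp\alpha}\tau_i$. We also have $a_\alpha=\max_{i\in\supp\alpha}a_i$. By Theorem \ref{Whit}, it suffices to show that $\sqrt{a_i}\asymp\log(1+e^{\tau_i/2})$.

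By \eqref{speed}, $x(s)=X+\sum u_j(s)\alpha_j$ with $u_j(s)=\int_0^\infty\min(s,s')\,q_j(s')\,ds'\ge0$. Let $s\le1$. If $j\notin I(s)$, then $s<a_j$ and $u_j(s)\le C$ by Lemma \ref{basic}. The point $H=x(s)-2\rv\log s$ satisfies $\alpha_j(H)\ge-C$ for all $j$, and $\alpha_j(H)\le C$ for $j\in I(s)$. It is thus within $O(1)$ of a point $H_0\in\overline{\a^+}$ annihilated by the $\alpha_j$, $j\in I(s)$. This point is the projection of
\[
H_0-\sum_{j\in I(s)}u_j(s)\,\alpha_j=X-2\rv\log s+O(1).
\]
Since the projection is 1-Lipschitz, we conclude that
\begin{equation}\label{proj}
r_i(s)=f_i(\log s)+O(1),\qquad 0<s\le1.
\end{equation}

If $e^{\tau_i}<\min(a_i,1)$, we take $s=e^{\tau_i}$ in \eqref{proj} and use Lemma \ref{basic}~(ii). This shows that $\tau_i\ge\log\min(a_i,1)-C$ in all cases.

If $a_i\le1$, then \eqref{proj} at $s=a_i$ gives $\tau_i\le\log a_i+C$. Hence $a_i\asymp e^{\tau_i}$ and $\tau_i\le C$, as required. If $a_i>1$, then $\tau_i\ge-C$. By \eqref{speed} and \eqref{proj} at $s=1$, the equation $r_i(a_i)=0$ reads $|\alpha_i|\sqrt{a_i}=f_i(0)+O(1+\log a_i)$. Hence $\sqrt{a_i}\asymp1+(\tau_i)_+$, as required.
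\end{proof}

\begin{example}\rm
Let $\Sigma=A_2$ with $|\alpha_i|^2=2$, and put $x_i=\alpha_i(X)$. The function $F=2(e^{-x_1/3}+e^{-x_2/3})^{3/2}$ satisfies $\frac12|\nabla F|^2=V$ and $F\asymp\sqrt V$. The Lagrangian equals $\frac12|\dot x+\nabla F|^2-\frac d{ds}F(x)$, so $\mathcal S_0=F$. For $x_1\le x_2$ we find $\tau_1=x_1/2$ and $\tau_2=(x_1+2x_2)/6$. On this whole half-plane,
\[
\Psi_0(X)\asymp e^{-F(X)}\,\log\big(1+e^{x_1/4}\big)\,\log^2\big(1+e^{(x_1+2x_2)/12}\big).
\]
The exponential factor is the one in the asymptotics of Bump and Huntley \cite{BH}.
\end{example}

\section{Applications to the O'Connell process}\label{process}

\subsection{The transition density}

The O'Connell process with drift $\lambda\in\overline{\a^+}$ is the diffusion on $\a$ with transition density (\cite{BO,Ch,OC})
\[
p_t^\lambda(X,Y)=e^{-t|\lambda|^2/2}\,\frac{\Psi_\lambda(Y)}{\Psi_\lambda(X)}\,p_t(X,Y).
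\]
Theorems \ref{heat} and \ref{Whit} determine it for all $t$, $X$, $Y$ and $\lambda$, up to constants depending only on $\Sigma$. The Dyson Brownian Motion has transition density $p_t^{\rm D}(X,Y)=\pi(Y)\,p_t^{\rm killed}(X,Y)/\pi(X)$. Corollaries \ref{chamber} and \ref{WhitChamber} give the following comparison.

\begin{cor}
For all $t>0$ and $X,Y\in\a_L^+$, we have $p_t^0(X,Y)\asymp p_t^{\rm D}(\tilde X,\tilde Y)$, with constants depending on $\Sigma$ and $L$.
\end{cor}

\subsection{The entrance law}

Let $X_\varepsilon=2\rv\log\varepsilon$. As $\varepsilon\to0$, the laws $p_t^0(X_\varepsilon,Y)\,dY$ converge weakly to the entrance law $\mu_t$ (\cite{OC} in type $A$, \cite{Ch} in general). In type $A_{N-1}$, $\mu_t$ is the law of the vector $(\log(Z_k/Z_{k-1}))_{k\le N}$ projected on $\a$, where $Z_0=1$ and $Z_k$ is the partition function of $k$ non-intersecting O'Connell--Yor polymers at time $t$. In rank one, it is expressed by the Hartman--Watson density.

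Equation \eqref{EL} has the solution $x^*$ defined by $q_i=\zeta_i/s^2$, for which $\dot x^*=2\rv/s$. For $H\in\a$, let
\[
\mathcal I(H)=2\langle\rv,H\rangle-4|\rv|^2+\min_{h(0)=0,\ h(1)=H}\int_0^1\Big(\frac{|\dot h|^2}2+\sum_i\frac{\zeta_i}{s^2}\,\phi(\alpha_i(h))\Big)ds,
\]
and let $h_H$ be the minimizer. With $H=Y-x^*(t)$, the path $x^*(s)+h_H(s/t)$ solves \eqref{EL} on $(0,t)$ and ends at $Y$. For this path, $r_i(0^+)=-\log(2|\alpha_i|^2\zeta_i)\le-\log4$ by \eqref{zeta}. As in Lemma \ref{basic}~(ii), its contact sets are therefore intervals $(0,b_\alpha]$, and $r_i<0$ on $(0,b_i)$.

\begin{theorem}\label{entrance}
For every $t>0$ we have $\mu_t(dY)=\Psi_0(Y)\,\theta_t(Y)\,dY$, where, for almost all $Y$ and with constants depending only on $\Sigma$,
\[
\theta_t(Y)\asymp t^{-d/2}\,e^{-\mathcal I(Y-x^*(t))/t}\,\prod_{\alpha>0}\Big(\frac1{b_\alpha}-\frac1t\Big)^{1/2}.
\]
\end{theorem}

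\begin{proof}
Let $y$ be the $0$-trajectory from the origin, and put $\eta(s)=y(s)-x^*(s+1)$. Then
\[
\frac{d^2}{ds^2}\frac{|\eta|^2}2=|\dot\eta|^2+\sum_i\frac{\zeta_i}{(s+1)^2}\,\alpha_i(\eta)\big(1-e^{-\alpha_i(\eta)}\big)\ge0.
\]
As $\dot\eta\in L^2$, we have $|\eta|^2=o(s)$, so $|\eta|^2$ is nonincreasing. If its limit were positive, its derivative would be at most $-c/(s+1)$, which is impossible. Thus $\eta\to0$.

By scaling, the $0$-trajectory from $X_\varepsilon$ is $y_\varepsilon(s)=y(s/\varepsilon)+X_\varepsilon$. It converges pointwise to $x^*$, and its coefficients satisfy $q_i^\varepsilon\le\zeta_i/s^2$. Write the minimizing path from $X_\varepsilon$ to $Y$ as $y_\varepsilon+h_\varepsilon$. An integration by parts gives
\begin{align*}
S_t(X_\varepsilon,Y)-\mathcal S_0(X_\varepsilon)={}&\langle\dot y_\varepsilon(t),Y-y_\varepsilon(t)\rangle-\int_t^\infty\big(\tfrac12|\dot y_\varepsilon|^2+V(y_\varepsilon)\big)ds\\
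&+\int_0^t\Big(\tfrac12|\dot h_\varepsilon|^2+\sum_iq_i^\varepsilon\,\phi(\alpha_i(h_\varepsilon))\Big)ds.
\end{align*}
By \eqref{speed}, dominated convergence and $\sum\zeta_i=2|\rv|^2$, the first two terms on the right tend to $(2\langle\rv,H\rangle-4|\rv|^2)/t$.

The path $h_\varepsilon$ minimizes the last integral for its endpoints. We compare it with $h_H(s/t)+\frac st(x^*(t)-y_\varepsilon(t))$, using Hardy's inequality for domination. In the other direction, we use weak lower semicontinuity and Fatou's lemma. It follows that the whole expression tends to $\mathcal I(H)/t$, that $h_\varepsilon(s)\to h_H(s/t)$ uniformly, and that $|h_\varepsilon(s)|\le C_{t,Y}\sqrt s$.

For both trajectories $y_\varepsilon$ and $y_\varepsilon+h_\varepsilon$, we have on $(0,t/2]$
\[
r_i(s)=R_i(s/\varepsilon)+O_{t,Y}(\sqrt s),\qquad R_i(s)=\alpha_i(y(s))-2\log(|\alpha_i|^2s).
\]
The function $R_i$ depends only on $\Sigma$. It tends to $+\infty$ at $0$ and to a negative limit at infinity. For small $\varepsilon$, the first contact times of both trajectories are therefore $\asymp\varepsilon$, with constants depending only on $\Sigma$. The last contact times of $y_\varepsilon+h_\varepsilon$ tend to $b_\alpha$.

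By Theorems \ref{heat} and \ref{Whit}, the upper and lower limits of $p_t(X_\varepsilon,Y)/\Psi_0(X_\varepsilon)$ are both comparable to the stated expression. The constants $C_{t,Y}$ and $O_{t,Y}$ are locally bounded in $Y$, so this ratio is locally bounded in $Y$, uniformly for small $\varepsilon$. We conclude by applying Fatou's lemma in both directions against nonnegative test functions with compact support.
\end{proof}

\appendix

\section{A lower bound for the alternating sum}\label{app}

The following bound was used in Proposition \ref{soft}. In type $A$ it is contained in \cite{GS2}. The proof uses the easy half of the Killing-max property of \cite{GS1}, with $W$ replaced by $K$.

\begin{lemma}\label{orbital}
For $X,Y\in\a^+$,
\[
\int_Ke^{\langle X,\Ad(k)Y-Y\rangle}\,dk\ge c\,\prod_{\alpha>0}\frac1{1+\alpha(X)\,\alpha(Y)}.
\]
\end{lemma}

\begin{proof}
Let $(\varpi_i)$ be the basis dual to $(\alpha_i)$, and let $K_i$ be the stabilizer of $\varpi_i$ in $K$. With $x_i=\alpha_i(X)$ and $y_j=\alpha_j(Y)$,
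\[
\langle X,Y-\Ad(k)Y\rangle=\sum_{i,j}x_iy_j\,F_{ij}(k),\qquad F_{ij}(k)=\langle\varpi_i,\varpi_j-\Ad(k)\varpi_j\rangle.
\]
The function $F_{ij}$ is smooth. It is nonnegative since $\varpi_i,\varpi_j\in\overline{\a^+}$, and it vanishes on $K_iK_j$. Hence $F_{ij}(k)\le C\dist(k,K_iK_j)^2$ for a bi-invariant Riemannian distance on $K$.

Write $\k=i\a\oplus\bigoplus_{\alpha>0}\k_\alpha$, where $\k_\alpha=\k\cap(\g_\alpha+\g_{-\alpha})$ has dimension 2. Order the positive roots by increasing $\alpha(X)/\alpha(Y)$, and consider the ordered products
\[
k=\Big(\prod_{\alpha>0}\exp N_\alpha\Big)m,\qquad m\in\exp(i\a),\quad N_\alpha\in\k_\alpha,\quad|N_\alpha|^2\le\frac{c_0}{1+\alpha(X)\alpha(Y)}.
\]
For small $c_0$ these are coordinates near the torus, and there are only finitely many orders. The products thus fill a set of measure at least $c\prod_\alpha(1+\alpha(X)\alpha(Y))^{-1}$.

Fix $i$ and $j$. The roots with $\alpha(X)/\alpha(Y)\le x_i/y_j$ come first in the product. For such a root, either $i\notin\supp\alpha$ and $\exp N_\alpha\in K_i$, or $\alpha(X)\ge x_i$ and then $\alpha(Y)\ge y_j$. For each remaining root, either $j\notin\supp\alpha$ and $\exp N_\alpha\in K_j$, or $\alpha(Y)\ge y_j$ and then $\alpha(X)\ge x_i$.

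Deleting the factors with $\alpha(X)\alpha(Y)\ge x_iy_j$ therefore leaves an element of $K_iK_j$, and it moves $k$ by at most $C(x_iy_j)^{-1/2}$. Thus $x_iy_jF_{ij}(k)\le C$ for all $i,j$, and the integrand is bounded below on our set.
\end{proof}

\end{document}
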